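# The Optimal Cost of Multi-Tier Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-tier federated network, every tier may have data to protect: a person hides a record, a device hides its dataset, and an edge server hides its subnet. We determine the statistical cost of meeting such differential privacy (DP) requirements simultaneously. For arbitrary per-tier fan-outs and budgets, an explicit recursion gives the sample complexity of mean estimation and of convex learning in fixed dimension, up to a polylogarithmic factor per tier. The lower bound holds for all interactive protocols, and a pure-DP protocol with one bit per uplink matches it. Privacy costs compound with depth. When no single requirement is too expensive, those on disjoint ranges of tiers multiply their costs, while overlapping ones share noise. In deep hierarchies this produces two phase transitions: the error passes from $n^{-1/2}$ to a slower power of $n$, and then to no polynomial decay. The lower bound continues the law of the transcript to complex parameters and tracks the strip on which it stays bounded.

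## I. Introduction

Federated learning (FL) is often deployed over a hierarchy of devices, edge servers and a cloud, with DP limiting what the exchanged messages reveal. Chen, Lin, Han and Brinton [1] asked how the configuration of such a hierarchy and its DP noise jointly affect learning. Their algorithm injects noise where trust ends and reuses that noise in the tiers above. Their convergence bound improves with each trusted tier.

That analysis bounds the error of one algorithm, and it protects one kind of unit, the single record. Yet trust in a hierarchy is granted link by link. A device may trust its edge server but not the regional server, while the edge server trusts the regional server but not the cloud. Several nested units must then be protected against several observers. This leads to the following question:

> ***When every tier imposes its own privacy requirements, what is the best accuracy that any protocol can achieve?***

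**Related Works**: Hierarchical DP algorithms and noise allocations are studied in [1]–[4]. Minimax rates are known for local DP [5], user-level DP [6], user-level local DP [7], and record-level DP of silos [8], [9]. Each of these lower bounds concerns one privacy barrier. Applied to a hierarchy, they detect only its most expensive requirement.

Information loss over many stages is classical for noisy circuits [10], [11], where every gate is a noisy channel. Those contraction arguments do not apply here. A server can satisfy DP without adding noise, because aggregation amplifies the protection given by noise from below [2], [12].

Our protocol combines this amplification with von Neumann's recursive majority [10]. Our lower bound uses Hadamard's three-lines theorem, whose use in statistics is familiar from population recovery [13], [14]. The backward induction that handles interaction resembles the one used for concurrent composition in [15].

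**Main contributions**:

- We give a protocol that meets any collection of tier-wise DP requirements (Sec. III).
- We prove that no interactive protocol improves on it by more than a polylogarithmic factor per tier (Sec. IV). To our knowledge, this is the first lower bound in which the costs of nested DP requirements multiply.
- We derive a product law for these costs, and the exact error exponent when each node trusts only its $r$ nearest ancestors (Secs. IV and V).

## II. Preliminaries and System Model

This section defines privacy (Sec. II-A), the network (Sec. II-B), and the learning tasks (Sec. II-C).

### A. Differential Privacy (DP)

**Definition 1.** Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$.

We write $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. It is at most $\sqrt2$ and at least the total variation distance. We write $\mathrm{Rad}(\mu)$ for a fresh $\pm1$ random variable with mean $\mu$.

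### B. Multi-Tier Network System Model

**System Architecture**: The cloud has $N$ children, each the root of a *subnet*. A subnet is a tree with tiers $0,\dots,L$, counted upward. Each tier-0 node holds one record, and each tier-$l$ node has $s_l$ children. A tier-$l$ node therefore has $n_l=s_1\cdots s_l$ records below it, with $n_0=1$. A device holding several records is a tier-1 node.

The *uplink* of a node is the link to its parent. It carries alternating requests from the parent and replies from the node. Before replying, a node may exchange messages with its children in any adaptive order. Nodes have private randomness and unlimited computation. Message alphabets and numbers of rounds are finite but otherwise arbitrary.

**Threat Model**: A *policy* assigns a budget $\epsilon_{l,k}\in(0,\infty]$ to each pair $0\le k\le l\le L$. An infinite budget imposes nothing.

**Definition 2.** A protocol meets *requirement $(l,k)$* if the following holds for every tier-$l$ node and every strategy of its parent. Whenever two datasets differ only in the records below one tier-$k$ node, the two laws of the uplink transcript are $(\epsilon_{l,k},\delta)$-close.

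The guarantee concerns the data, so noise added anywhere below the uplink counts toward it. Record-level protection, as in [1], has $k=0$. Device-level local DP is requirement $(1,1)$. Device-level DP enforced by a trusted edge server is requirement $(2,1)$.

We say that the policy has *trust radius $r$* if $\epsilon_{l,l-r}=\epsilon$ for $r\le l\le L$ and all other budgets are infinite. Each node then entrusts the data below it to its $r$ nearest ancestors and to no one higher.

### C. Machine Learning Model

Records are drawn i.i.d. from an unknown distribution. Fix an accuracy $\eta\in(0,1/2]$. The cloud must solve one of two tasks with probability at least $2/3$.

- *Mean estimation.* Records lie in $[-1,1]$, and their mean must be estimated within $\eta$.
- *Convex learning.* A known loss $\ell(d;w)$ is convex and differentiable on the unit ball of $\mathbb R^M$, with gradient norm at most 1. The output must satisfy $F(\hat w)-\min F\le\eta$, where $F(w)=\mathbb E\,\ell(d;w)$.

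Let $N_{\rm est}$ and $N_{\rm cvx}$ be the least numbers of subnets for which these tasks can be solved under the policy, in the worst case over distributions and losses.

## III. Proposed Methodology

We describe the calibration of the protocol (Sec. III-A), its aggregations (Sec. III-B), and its privacy guarantee (Sec. III-C).

### A. Tier Calibration

Set $u_0=\eta$, and define recursively

$$
u_l=\min\{1,\sqrt{s_l}\,a_{l-1}\}\ \ (l\ge1),\qquad b_l=\max_{j\le l}u_j,
$$

$$
a_l=\min\Big\{u_l,\ \min_{k\le l}\ \epsilon_{l,k}\frac{n_l}{n_k}\,b_k\Big\}. \tag{1}
$$

These numbers measure the ability to detect a shift of size $\eta$ in the mean. A tier-$l$ node receives a signal of strength $u_l$ and may pass on a signal of strength $a_l$. The quantity $b_k$ is the strongest signal held by any node inside a tier-$k$ unit.

The tiers are coupled through $b_k$. A requirement treated in isolation would have $\min\{1,\eta\sqrt{n_k}\}$, the signal in the unit's raw data, in its place.

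### B. Training and Aggregations

Put $\lambda_l=a_l/(4u_l)\le1/4$ and $\zeta_l=u_l/(\sqrt{s_l}\,a_{l-1})\le1$. We use the convention $\mathrm{sign}(0)=0$.

> **Algorithm 1: Tiered Noisy Majority (one subnet)**
>
> **Input:** a query $\phi$ mapping records to $[-1,1]$, broadcast down the subnet.
>
> 1. A tier-0 node with record $d$ sends $\mathrm{Rad}(\lambda_0\phi(d))$.
> 2. For $l=1,\dots,L$, each tier-$l$ node receives bits $Y_1,\dots,Y_{s_l}$ and draws $Y_j'=\mathrm{Rad}(\zeta_lY_j)$. It sends $\mathrm{Rad}\big(\lambda_l\,\mathrm{sign}\sum_jY_j'\big)$.
>
> **Output:** the bit sent to the cloud.

Each node answers only one query. The cloud learns the sign of $\mathbb E\phi$ by a majority vote over unused subnets. It estimates means by binary search, and trains a model by applying a cutting-plane method to estimated gradients, as in [16].

### C. DP Mechanism

**Proposition 1.** For every policy, Algorithm 1 meets all requirements with $\delta=0$. If $\mathbb E\phi\ge\chi\eta$ for some $\chi\in(0,1]$, its output has mean at least $\chi a_L/(4\cdot8^L)$. The symmetric statement holds when $\mathbb E\phi\le-\chi\eta$.

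## IV. Optimality Analysis

### A. Analysis Assumptions

Let $s_{\max}$ be the largest fan-out within a subnet, and let $\epsilon_{\min}=\min\{1,\min_{l,k}\epsilon_{l,k}\}$.

**Assumption 1.** $0\le\delta\le\epsilon_{\min}^2/4$.

### B. Preliminary Quantities

Define

$$
J=\ln\frac{10^4s_{\max}}{\epsilon_{\min}^2},\qquad \Lambda=4000J,\qquad \pi_{l,k}=\frac{n_k}{\epsilon_{l,k}^2\,n_l}.
$$

We call $\pi_{l,k}$ the *price* of requirement $(l,k)$, and $\{k,\dots,l\}$ its *span*.

### C. General Behavior of Multi-Tier DP

**Theorem 1.** Under Assumption 1, for all fan-outs, every policy and every $\eta\in(0,1/2]$,

$$
\frac{\Lambda^{-2(L+1)}}{a_L^2}\ \le\ N_{\rm est}\ \le\ \frac{C\,64^L\ln^2(2/\eta)}{a_L^2},
$$

$$
\frac{\Lambda^{-2(L+1)}}{a_L^2}\ \le\ N_{\rm cvx}\ \le\ \frac{C\,64^LM^3\ln^3(2M/\eta)}{a_L^2},
$$

where $C$ is an absolute constant. The lower bound also holds for finding $\hat w\in\mathbb R^M$ with $\|\nabla F(\hat w)\|\le\eta$, for 1-smooth losses with gradient norm at most 2.

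The last statement covers stationarity, the criterion used in [1]. For fixed depth and dimension, the theorem says that both tasks need $n_L/a_L^2$ records in total, up to polylogarithmic factors. Without privacy, order $\eta^{-2}$ records suffice. The next corollary identifies the overhead.

**Corollary 1 (product law).** Let $\eta\le n_L^{-1/2}$. Suppose that $\pi_{l,k}\le s_{l+1}$ whenever $l<L$, or that all finite budgets have $k=0$. Then

$$
\frac{n_L}{a_L^2}=\frac1{\eta^2}\ \max_{\mathcal R}\prod_{(l,k)\in\mathcal R}\pi_{l,k},
$$

where $\mathcal R$ ranges over sets of requirements with pairwise disjoint spans. The empty product is 1.

*Requirements whose spans share a tier can share noise. Requirements with disjoint spans must be paid for separately.* When a price exceeds the next fan-out, the product law can overstate the cost, and (1) must be used directly. Doing so gives the full phase diagram for a fixed trust radius.

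**Corollary 2 (phase transitions).** Fix an integer $r\ge0$ and reals $\alpha\ge0$, $\xi>0$. Consider fan-out $s$ at every tier and trust radius $r$ with $\epsilon=s^{-\alpha}$, under Assumption 1. Put $n=s^L$ and $\eta=n^{-\xi}$. As $s,L\to\infty$ with $M$ fixed, both $N_{\rm est}$ and $N_{\rm cvx}$ equal $n^{2\max\{\xi-\gamma,0\}+o(1)}$, where

$$
\gamma=\begin{cases}
\dfrac12, & \alpha\le \dfrac r2,\\[2mm]
\dfrac{r+\frac12-\alpha}{r+1}, & \dfrac r2\le\alpha\le r+\dfrac12,\\[2mm]
0, & \alpha\ge r+\dfrac12.
\end{cases}
$$

Thus $n^{-\gamma+o(1)}$ is the best accuracy attainable with $n^{o(1)}$ subnets. Each individual requirement has price $n^{o(1)}$ here. A bound that treats one requirement at a time therefore sees neither transition.

## V. Evaluation for Specific Trust Models

The table evaluates Corollary 1 for uniform fan-out $s$.

| Policy | Range of $\epsilon$ | Overhead of the worst single requirement | Overhead of the whole policy |
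|---|---|---|---|
| Records only, trusted up to tier $m$ | $\epsilon\le s^{-m/2}$ | $(s^m\epsilon^2)^{-1}$ | $(s^m\epsilon^2)^{-1}$ |
| Trust radius 0 | $s^{-1/2}\le\epsilon\le1$ | $\epsilon^{-2}$ | $\epsilon^{-2(L+1)}$ |
| Trust radius 1 | $s^{-1}\le\epsilon\le s^{-1/2}$ | $(s\epsilon^2)^{-1}$ | $(s\epsilon^2)^{-\lceil L/2\rceil}$ |
| Trust radius $r\le L$ | $s^{-(r+1)/2}\le\epsilon\le s^{-r/2}$ | $(s^r\epsilon^2)^{-1}$ | $(s^r\epsilon^2)^{-\lfloor (L+1)/(r+1)\rfloor}$ |

The first row is the trust model of [1] with uniform labels on each tier. All spans contain tier 0, so privacy is paid for once. Each trusted tier saves a factor $s$, as in the noise term of [1]. For our tasks, Theorem 1 shows that this saving is optimal.

In the third row, every node trusts only its parent. Calibrating fresh noise at each server would pay the price $L$ times, and unlimited reuse of noise would pay it once. The optimal number of payments is $\lceil L/2\rceil$: one injection can serve two consecutive tiers, but not three.

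## VI. Conclusion

The recursion (1) determines the cost of any tier-wise DP policy, up to a polylogarithmic factor per tier. Protecting nested units can make this cost exponential in the depth and change the exponent of the learning curve.

Three questions remain open. The per-tier factors are unoptimized, so the exact exponent for fixed $s$ and $\epsilon$ is undetermined. The dependence on $M$ is known only up to a polynomial. Finally, our upper bound assumes i.i.d. records and uniform tiers, although the lower bound applies to any data model that includes the i.i.d. case.

## References

[1] E. Chen, F. P.-C. Lin, D.-J. Han, and C. G. Brinton, "Differentially-private multi-tier federated learning," arXiv:2401.11592. Extended version: arXiv:2502.02877.

[2] V. Chandrasekaran, S. Banerjee, D. Perino, and N. Kourtellis, "Hierarchical federated learning with privacy," arXiv:2206.05209.

[3] L. Shi, J. Shu, W. Zhang, and Y. Liu, "HFL-DP: Hierarchical federated learning with differential privacy," *IEEE GLOBECOM*, 2021.

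[4] "Topology-aware differential privacy in hierarchical federated learning," arXiv:2506.19260.

[5] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[6] D. Levy et al., "Learning with user-level privacy," *NeurIPS*, 2021.

[7] A. Kent, T. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," arXiv:2405.11923.

[8] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755.

[9] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

[10] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," *Automata Studies*, 1956.

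[11] W. Evans and L. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, 1999.

[12] Ú. Erlingsson et al., "Amplification by shuffling: From local to central differential privacy via anonymity," *SODA*, 2019.

[13] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," *FOCS*, 2013.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.

[15] X. Lyu, "Composition theorems for interactive differential privacy," *NeurIPS*, 2022.

[16] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," *SODA*, 2017.

[17] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

## Appendix

### Notation Used in the Proofs

A *family* is a finite vector $p_z=(p_z(t))_t$ of trigonometric polynomials in $z\in\mathbb C$ that is a probability vector for every real $z$. By the identity theorem, $\sum_tp_z(t)=1$ for all complex $z$. For a family, define

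$$
H(\rho)=\sup_{\substack{\theta,\theta'\in\mathbb R\\|\theta-\theta'|\le\rho}}\mathsf h(p_\theta,p_{\theta'}),\qquad
\Gamma(y)=\sup_{|\mathrm{Im}\,z|\le y}\|p_z\|_1 .
$$

The triangle inequality gives $H(\rho')\le\lceil\rho'/\rho\rceil H(\rho)$.

Fix a protocol, and let the records be i.i.d. $\mathrm{Rad}(\sin\theta)$. For any node and any strategy of its parent that does not depend on $\theta$, each uplink transcript has a probability that is polynomial in $\sin\theta$. These probabilities form a family. Let $H_l$ and $\Gamma_l$ be the suprema of $H$ and $\Gamma$ over all tier-$l$ nodes and all such strategies.

Finally, let $m_s(x_1,\dots,x_s)=\mathbb E\,\mathrm{sign}\sum_j\mathrm{Rad}(x_j)$, with independent summands.

### A. Proofs of the Main Results

**Proof of Theorem 1, lower bound.** Since $u_j\le\sqrt{s_j}\,u_{j-1}$, we have $u_l\le(n_l/n_k)b_k$. Requirements with budget above 1 therefore do not affect (1), and we discard them.

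Let $R_l$ be the largest $R\in(0,1]$ with $\Gamma_l(R)\le2$. It exists because $\Gamma_l(R)\le(\cosh R)^{n_l}$ by Lemma 2 and each family is continuous. In particular, $R_0=1$. Put

$$
A_l=H_l(\eta),\qquad B_l=\min\{1,\eta/R_l\}.
$$

We show that $A_l$ and $B_l$ obey the recursion for $a_l$ and $b_l$, up to logarithmic factors.

*Step 1: aggregation.* Lemma 2 gives

$$
A_0\le\eta,\qquad A_l\le\min\{\sqrt2,\sqrt{s_l}\,A_{l-1}\}. \tag{2}
$$

*Step 2: privacy.* We claim that

$$
A_l\le33J\,\epsilon_{l,k}\frac{n_l}{n_k}B_k. \tag{3}
$$

Fix a tier-$l$ uplink, a parent strategy, and real $\theta,\theta'$ with $|\theta-\theta'|\le\eta$. Switch the $n_l/n_k$ tier-$k$ units below this uplink from $\theta$ to $\theta'$, one at a time.

Consider one switch. Give the unit being switched the parameter $z$, hold all other parameters fixed, and let $p_z$ be the law of the observed transcript. Everything outside the unit acts as a $z$-independent strategy on the unit's uplink. Hence $p_z$ is the image of a tier-$k$ family under a fixed Markov kernel, and it satisfies $\Gamma(R_k)\le2$.

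Closeness in Definition 1 is preserved under mixtures. So any two real members of this family are $(\epsilon_{l,k},\delta)$-close, and by Fact 1 their Hellinger distance is at most $\epsilon_{l,k}$.

Apply Lemma 1(ii) with $\kappa=\epsilon_{l,k}$ and $y=R_k/J$, and then Lemma 1(i). This gives $H(\eta)\le33J\epsilon_{l,k}\eta/R_k$. We also have $H(\eta)\le\epsilon_{l,k}$, so one switch costs at most $33J\epsilon_{l,k}B_k$. Summing over the switches proves (3).

*Step 3: width of the strip.* We claim that

$$
B_l\le\max\{JB_{l-1},\,120\sqrt{s_l}\,A_{l-1}\}. \tag{4}
$$

Call the right side $D$. We may assume $D<1$, so that $B_{l-1}=\eta/R_{l-1}$. Put $y=\eta/D$. Then $\eta\le y\le R_{l-1}/J$, and

$$
H_{l-1}(y)\le\frac{2A_{l-1}}D\le\kappa:=\frac1{60\sqrt{s_l}}.
$$

Since $J\ge\ln(e/\kappa^2)$, Lemma 1(ii) applies to every tier-$(l-1)$ family. With Lemma 2, it gives

$$
\Gamma_l(y)\le\Big(1+\frac{2178}{3600\,s_l}\Big)^{s_l}<2 .
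$$

Thus $R_l\ge y$, which proves (4).

*Step 4: induction.* We prove that

$$
B_l\le\Lambda^lb_l,\qquad A_l\le33J\Lambda^la_l .
$$

We have $B_0=b_0$. For $l\ge1$, inequality (4), the bound $B_l\le1$ and the induction hypothesis give

$$
B_l\le\max\{J\Lambda^{l-1}b_{l-1},\ 3960J\Lambda^{l-1}u_l\}\le\Lambda^lb_l .
$$

For every $l\ge0$, inequality (2) gives $A_l\le33J\Lambda^lu_l$. Inequality (3) gives $A_l\le33J\Lambda^l\epsilon_{l,k}(n_l/n_k)b_k$ for each $k\le l$. Taking the minimum completes the induction.

*Step 5: reduction to testing.* Take $\theta=\pm\arcsin(2\eta)$, so that the record mean is $\pm2\eta$. These parameters differ by less than $7\eta$. By Lemma 2, the two laws of the cloud's output have Hellinger distance at most $7\sqrt N A_L$.

A successful output reveals the sign of the mean in each task:

- For estimation, take the sign of the estimate.
- For convex learning, use $\ell(d;w)=-dw_1$ and take the sign of $\hat w_1$.
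- For stationarity, use $\ell(d;w)=\sqrt{1+\|w\|^2}-dw_1$ and take the sign of $\hat w_1$.

The two laws therefore have total variation distance at least $1/3$. Hence $N\ge(21A_L)^{-2}\ge\Lambda^{-2(L+1)}a_L^{-2}$. ∎

**Proof of Proposition 1.** Fix the dataset and the query, and let $\mu_v\in[-1/4,1/4]$ be the mean of the bit sent by node $v$. If $v$ is at tier $l\ge1$ and its children have means $\mu_1,\dots,\mu_{s_l}$, then

$$
\mu_v=\lambda_l\,m_{s_l}(\zeta_l\mu_1,\dots,\zeta_l\mu_{s_l}).
$$

By Lemma 3,

$$
\Big|\frac{\partial\mu_v}{\partial\mu_j}\Big|\le\frac{2\lambda_l\zeta_l}{\sqrt{s_l}}\le\frac{a_l}{s_la_{l-1}}. \tag{5}
$$

We first show that $|\mu_v|\le a_l/(4b_l)$. If $b_l=u_l$, which includes $l=0$, this is the bound $|\mu_v|\le\lambda_l$. Otherwise $b_l=b_{l-1}$, and the claim follows by induction from (5) and $m_s(0)=0$.

Replacing the data below a tier-$k$ node thus changes its mean by at most $a_k/(2b_k)$. By (5) and (1), the mean of its tier-$l$ ancestor changes by at most

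$$
\frac{a_k}{2b_k}\cdot\frac{a_l\,n_k}{a_k\,n_l}\le\frac{\epsilon_{l,k}}2 .
$$

Each output probability $(1\pm\mu_v)/2$ then changes by a factor of at most $1+\frac23\epsilon_{l,k}\le e^{\epsilon_{l,k}}$. This proves privacy.

Now let the records be i.i.d., so that the bits within a tier are i.i.d. We show that tier-$l$ bits have mean at least $\chi a_l/(4\cdot8^l)$. This is immediate for $l=0$. If it holds at tier $l-1$, each $Y_j'$ has mean at least

$$
x=\frac{\chi u_l}{4\cdot8^{l-1}\sqrt{s_l}}\le\frac1{4\sqrt{s_l}}.
$$

By Lemma 3, the outgoing mean is at least $\lambda_l\sqrt{s_l}\,x/2=\chi a_l/(4\cdot8^l)$. ∎

**Proof of Theorem 1, upper bound.** We first estimate the mean of a function $g$ with values in $[-1,1]$ to within $\chi\eta$. To compare $\mathbb Eg$ with a threshold $\tau\in[-1,1]$, use the query $\phi=(g-\tau)/2$. By Proposition 1 and Hoeffding's inequality, a majority vote over

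$$
O\big(64^L\chi^{-2}a_L^{-2}\ln(1/\beta)\big)
$$

subnets is correct with probability $1-\beta$ whenever $|\mathbb Eg-\tau|\ge\chi\eta/2$.

If no such vote fails, binary search keeps $\mathbb Eg$ within $\chi\eta/2$ of its current interval. After $\lceil\log_2(2/(\chi\eta))\rceil$ steps, the midpoint is within $\chi\eta$ of $\mathbb Eg$. Taking $\chi=1$ and a union bound proves the bound on $N_{\rm est}$.

For learning, take $\chi=1/(8\sqrt M)$ and start from the unit ball $\mathcal W$. At the centroid $w_t$ of the current body, estimate $F(w_t)-F(0)$ and each coordinate of $\nabla F(w_t)$. The gradient estimate $\hat g_t$ has Euclidean error at most $\eta/8$. Discard all $w$ with $\langle\hat g_t,w-w_t\rangle\ge0$, and stop if nothing remains.

A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume [17]. Let $w^*$ minimize $F$. After $O(M\ln(2/\eta))$ steps, some point $w'$ of $w^*+\frac\eta8(\mathcal W-w^*)$ has been discarded, say at step $t$. Convexity gives

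$$
F(w_t)\le F(w')+\eta/4\le F(w^*)+\eta/2 .
$$

The iterate with the least estimated value therefore has excess loss at most $\eta$. There are $O(M^2\ln^2(2M/\eta))$ votes in all, and a union bound proves the bound on $N_{\rm cvx}$. Each subnet is used once, so Proposition 1 gives privacy. ∎

**Proof of Corollary 1.** Since $\eta\sqrt{n_l}\le1$, the cap on $u_l$ is inactive. We check that $b_k=u_k$ wherever $b_k$ matters in (1). This is clear if only $k=0$ occurs.

In the other case, suppose $u_0\le\dots\le u_l$ for some $l<L$. For each $k\le l$,

$$
\epsilon_{l,k}\frac{n_l}{n_k}b_k=\pi_{l,k}^{-1/2}\sqrt{\frac{n_l}{n_k}}\,u_k\ge\frac{u_l}{\sqrt{s_{l+1}}}.
$$

Hence $u_{l+1}\ge u_l$, and by induction $b_k=u_k$ for all $k$.

Put $\Pi_l=\eta^2n_l/a_l^2$ and $\Pi_{-1}=1$. Then $\eta^2n_k/u_k^2=\Pi_{k-1}$, and (1) becomes

$$
\Pi_l=\max\Big\{\Pi_{l-1},\ \max_{k\le l}\pi_{l,k}\Pi_{k-1}\Big\}.
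$$

The largest product over disjoint spans inside $\{0,\dots,l\}$ obeys the same recursion, according to whether some span ends at $l$. ∎

**Proof of Corollary 2.** Put $q=\epsilon s^{r+1/2}$ and $\omega=s^\gamma$. Then $\omega$ is the median of $1$, $q^{1/(r+1)}$ and $\sqrt s$. For $l\le r$ we have $u_l=\min\{1,\eta s^{l/2}\}$. For $l>r$,

$$
u_l=\min\{1,\ \sqrt s\,u_{l-1},\ q\,b_{l-r-1}\}.
$$

Either $\omega=\sqrt s$ or $q\le\omega^{r+1}$. In both cases, induction gives $b_l\le s^{r/2}\eta\omega^l$.

If $q\ge1$, then $\omega\le\sqrt s$ and $\omega^{r+1}\le q$, so induction gives $u_l\ge\min\{1,\eta\omega^l\}$. If $q<1$, then $\omega=1$, and induction in (1) gives $a_l\ge\epsilon\eta$. Since $a_L=\min\{u_L,\epsilon s^rb_{L-r}\}$, in all cases

$$
\epsilon\min\{1,\eta\omega^L\}\le a_L\le s^{r/2}\min\{1,\eta\omega^L\}.
$$

Here $\eta\omega^L=n^{\gamma-\xi}$. The factors $1/\epsilon$, $s^{r/2}$, $64^L$, $\Lambda^{L+1}$ and $\ln(2M/\eta)$ are all $n^{o(1)}$. Theorem 1 completes the proof. ∎

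### B. Lemmas and Auxiliary Results

The first lemma relates Hellinger distances on the real axis to growth away from it, in both directions.

**Lemma 1.** The following hold for every family.

(i) For all $\rho,y>0$, we have $H(\rho)\le\frac\rho y\sqrt{(\Gamma(y)-1)/2}$.

(ii) Suppose that $\Gamma(R)\le2$, $0<\kappa\le1$, $0<y\le R/\ln(e/\kappa^2)$ and $H(y)\le\kappa$. Then $\Gamma(y)\le1+2178\kappa^2$.

*Proof.* (i) Discard the entries that vanish identically. Every complex $w$ satisfies $|w|-\mathrm{Re}\,w=2(\mathrm{Im}\sqrt w)^2$, for either square root. Hence

$$
\|p_z\|_1-1=2U(z)^2,\qquad U(z)=\Big(\sum_t\big|\mathrm{Im}\sqrt{p_z(t)}\big|^2\Big)^{1/2}.
$$

Each function $|\mathrm{Im}\sqrt{p_z(t)}|$ is continuous and subharmonic. Away from the zeros of $p_z(t)$, it is locally the modulus of a harmonic function. At a zero, the sub-mean inequality holds by nonnegativity. The function $U$ is continuous and is a supremum of nonnegative combinations of these functions, so it is subharmonic too.

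Moreover, $U$ is $2\pi$-periodic. It vanishes on the real axis, where the entries are nonnegative. Comparing it with a linear function of $\mathrm{Im}\,z$, the maximum principle gives

$$
U(\theta+iy')\le\frac{y'}y\sqrt{\frac{\Gamma(y)-1}2},\qquad 0\le y'\le y .
$$

At a real $\theta$ where no entry vanishes, $U(\theta+iy')/y'\to\|\partial_\theta\sqrt{p_\theta}\|_2$ as $y'\downarrow0$. The remaining real points are isolated, and $\theta\mapsto\sqrt{p_\theta}$ is continuous. Integrating in $\theta$ proves (i).

(ii) The function $\|p_z\|_1$ is subharmonic, periodic and invariant under conjugation. It therefore suffices to bound it at $z_0=x+iy$ for each real $x$.

Let $\varphi$ be a complex vector with $\sum_t|\varphi(t)|^2p_x(t)\le1$ and $\|\varphi\|_\infty\le1/\kappa$. Put

$$
f(z)=\sum_t\varphi(t)\big(p_z(t)-p_x(t)\big).
$$

For real $\theta$, let $\tau=|\theta-x|/y$, so that $\Delta:=\mathsf h(p_\theta,p_x)\le\kappa(1+\tau)$. We have

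$$
p_\theta-p_x=2\sqrt{p_x}\,(\sqrt{p_\theta}-\sqrt{p_x})+(\sqrt{p_\theta}-\sqrt{p_x})^2 .
$$

By the Cauchy–Schwarz inequality, $|f(\theta)|\le2\Delta+\Delta^2/\kappa\le6\kappa(1+\tau^2)$.

The function $G(z)=y^2f(z)/(z-x+iy)^2$ is analytic on the strip $0\le\mathrm{Im}\,z\le R$. It is bounded by $3/\kappa$ throughout the strip, and by $6\kappa$ on the real axis. The three-lines theorem gives

$$
|G(z_0)|\le(6\kappa)^{1-y/R}(3/\kappa)^{y/R}\le6e\kappa .
$$

Since $G(z_0)=-f(z_0)/4$, we obtain $|f(z_0)|\le66\kappa$.

Choose $\psi(t)$ of modulus one with $\psi(t)p_{z_0}(t)=|p_{z_0}(t)|$, and let $V^2=\sum_t|\psi(t)-1|^2p_x(t)$. The vector $\varphi=(\psi-1)/\max\{V,2\kappa\}$ satisfies both conditions above. Using $\mathrm{Re}(\psi-1)=-|\psi-1|^2/2$, we conclude that

$$
\begin{aligned}
\|p_{z_0}\|_1-1&=\mathrm{Re}\sum_t(\psi(t)-1)\big(p_{z_0}(t)-p_x(t)\big)-\frac{V^2}2\\
&\le66\kappa\max\{V,2\kappa\}-\frac{V^2}2\ \le\ 2178\kappa^2 .\qquad∎
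\end{aligned}
$$

**Lemma 2.** We have $H_0(\rho)\le\rho/2$ and $\Gamma_0(y)\le\cosh y$. For $l\ge1$,

$$
H_l(\rho)\le\sqrt{s_l}\,H_{l-1}(\rho),\qquad \Gamma_l(y)\le\Gamma_{l-1}(y)^{s_l}.
$$

The laws of the cloud's output at parameters within $\rho$ of each other have Hellinger distance at most $\sqrt N H_L(\rho)$.

*Proof.* A record has law $(\sin^2w,\cos^2w)$ with $w=z/2+\pi/4$. Its square root is $\frac12$-Lipschitz on the real axis, and $|\sin w|^2+|\cos w|^2=\cosh(\mathrm{Im}\,z)$. Markov kernels contract both $\mathsf h$ and $\|\cdot\|_1$, which proves the case $l=0$.

For $l\ge1$, fix a node $v$ and a strategy of its parent. Pad the protocol so that each link has a fixed number of exchanges. Let $W_{j,z}(t_j)$ be the probability that child $j$ gives the replies in the transcript $t_j$ when it is sent the requests in $t_j$. The children's subtrees are independent. Thus the history $t$ of all exchanges involving $v$ has probability

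$$
\sigma(t)\prod_jW_{j,z}(t_j).
$$

Here $\sigma(t)$ is the product of the conditional probabilities of the choices made by $v$ and its parent. It does not depend on $z$.

Given nonnegative functions $g_j$ on complete transcripts, extend them backward to partial transcripts by

$$
g_j(t_j)=\max_{\text{request }q}\ \sum_{\text{reply }a}g_j(t_j,q,a).
$$

Then $g_j(\varnothing)$ is the maximum of $\sum_{t_j}\sigma_j(t_j)g_j(t_j)$ over strategies $\sigma_j$ for link $j$ alone. Summing over the reply in any one exchange cannot increase $\prod_jg_j(t_j)$, whichever link and request are chosen. Induction on the exchanges gives

$$
\sum_t\sigma(t)\prod_jg_j(t_j)\le\prod_jg_j(\varnothing).
$$

With $g_j=|W_{j,z}|$, the law of the history has $\ell_1$ norm at most $\Gamma_{l-1}(y)^{s_l}$ whenever $|\mathrm{Im}\,z|\le y$.

Replacing the maximum by a minimum reverses the inequality. Take $g_j=\sqrt{W_{j,\theta}W_{j,\theta'}}$ and use $\sum\sqrt{PQ}=1-\mathsf h(P,Q)^2/2$. The two laws of the history then satisfy

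$$
1-\frac{\mathsf h^2}2\ \ge\ \Big(1-\frac{H_{l-1}(\rho)^2}2\Big)^{s_l}\ \ge\ 1-\frac{s_lH_{l-1}(\rho)^2}2 .
$$

The uplink transcript of $v$ is a marginal of the history, so both bounds pass to it. The same argument applies at the cloud, with $N$ children. ∎

**Lemma 3.** On $[-1/2,1/2]^s$ we have $0\le\partial_jm_s\le2/\sqrt s$. For $0\le x\le1/(4\sqrt s)$ we have $m_s(x,\dots,x)\ge\sqrt s\,x/2$.

*Proof.* Let $S$ be the sum of the bits other than the $j$th. Then $\partial_jm_s=\Pr[S=0]+\frac12\Pr[|S|=1]$. By parity, this is at most the largest atom of $S$.

The upper bound is trivial for $s\le4$. For larger $s$, the indicator that a bit equals $1$ has a characteristic function of modulus at most $\exp(-3t^2/(8\pi^2))$ on $[-\pi,\pi]$. Fourier inversion bounds each atom by $\sqrt{2\pi/(3(s-1))}\le2/\sqrt s$.

Along the diagonal, with $i=\lfloor s/2\rfloor$, the formula for $\partial_jm_s$ gives

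$$
\frac{d}{dx}m_s(x,\dots,x)=s\binom{2i}{i}4^{-i}(1-x^2)^{\lfloor(s-1)/2\rfloor}\ \ge\ \frac{s}{\sqrt{2s}}\cdot\frac{31}{32}\ \ge\ \frac{\sqrt s}2
$$

in the stated range. Integrating from $m_s(0)=0$ finishes the proof. ∎

**Fact 1.** If $P$ and $Q$ are $(\epsilon,\delta)$-close, then $\mathsf h(P,Q)^2\le\epsilon^2/2+2\delta$. In particular, $\mathsf h(P,Q)\le\epsilon$ when $\delta\le\epsilon^2/4$.

*Proof.* At points where $P\ge Q$, put $\tilde P=\min\{P,e^\epsilon Q\}$. Then

$$
(\sqrt P-\sqrt Q)^2\le\big(\sqrt{\tilde P}-\sqrt Q\big)^2+(P-\tilde P)\le\frac{\epsilon^2}4P+(P-\tilde P).
$$

These terms sum to at most $\epsilon^2/4+\delta$. The points where $P<Q$ are handled symmetrically. ∎
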